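# Beyond $1/\epsilon^2$: The Five Rates of PAC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a tabular MDP and ask for better and better policies. How fast must the number of episodes grow? We show that there are exactly five possibilities: up to logarithmic factors, the optimal cost of identifying an $\epsilon$-optimal policy is of order $1$, $\epsilon^{-1/2}$, $\epsilon^{-2/3}$, $\epsilon^{-1}$, or $\epsilon^{-2}$. The two fractional rates come from ties at states that no optimal policy visits but that suboptimal actions can reach. We obtain the classification from an explicit formula for the sample complexity, which is tight on every MDP up to logarithms and factors polynomial in its size.

We then determine how side information changes the answer. With known rewards, the possible exponents of $1/\epsilon$ are exactly $0$ and the numbers $2/k$, $k=1,2,\dots$. If the MDP is also stationary with known transition supports, they are exactly $2$, $1$, $2/3$, $1/2$, and every rational number in $[0,2/5]$.

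## 1 Introduction

Instance-dependent guarantees for PAC reinforcement learning (RL) replace the worst-case cost of finding an $\epsilon$-optimal policy by a quantity computed from the MDP at hand. The *gap-visitation complexity* of Wagenmaker, Simchowitz and Jamieson (2022) does so by weighing each suboptimality gap against how often its state can be reached. On a fixed MDP it behaves in one of two ways as $\epsilon\to0$. It stays bounded if every state is reachable and has a unique optimal action, and otherwise it grows like $\epsilon^{-2}$. We ask what the true list of behaviors is:

> *As $\epsilon\to0$ on a fixed MDP, at which rates can the optimal sample complexity grow? Which features of the MDP select the rate?*

The answer turns on the phenomenon at the center of their work: a bad action can be a good way to reach a state. Suppose no optimal policy ever visits that state. It may seem that the learner can ignore it. But $K$ episodes cannot rule out a transition of probability $1/K$ into it. Sampling the state reduces the damage that such a transition could do, and the two small errors multiply.

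### 1.1 Our Contributions

- *A classification of rates.* Every tabular MDP has sample complexity $\widetilde\Theta(\epsilon^{-\gamma})$ for some $\gamma\in\{0,\frac12,\frac23,1,2\}$. We give a simple rule for $\gamma$, and all five values occur.
- *A formula at finite accuracy.* The classification follows from a four-term formula that holds for every MDP, with or without ties, and has no additive lower-order term. A single efficient algorithm attains it.
- *The rates under side information.* We find the exact set of exponents when rewards are known, and when in addition the MDP is stationary with known supports. The first set is a harmonic sequence. The second has four isolated points and a dense part.

**A Motivating Example.** We use the two-step MDP from Figure 1 of Wagenmaker et al. (2022). In the initial state $s_0$, action $a_1$ pays $1$ and moves to $s_2$ with probability $p\in[0,1/2]$, and otherwise to $s_1$. Action $a_2$ pays $0$ and moves to $s_2$. The two actions have Bernoulli rewards with means $(3/4,1/2)$ in $s_1$ and $(1/2+\Delta,1/2)$ in $s_2$, where $\Delta\in[0,1/4]$.

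**Proposition 1 (Informal).** *Uniformly in $p$ and $\Delta$, the optimal sample complexity of this MDP is*
$$\widetilde\Theta\Big(\min\Big\{\frac1{\Delta^2},\ \frac{p^2}{\epsilon^2}+\frac1{\epsilon^{2/3}}\Big\}\log\frac1\delta\Big).$$

Take $p=\Delta=0$. After $K$ episodes split between $a_1$ and $a_2$, the learner knows that $p=O(1/K)$ and $|\Delta|=O(1/\sqrt K)$. A wrong choice in $s_2$ therefore costs $O(K^{-3/2})$, and $K\approx\epsilon^{-2/3}$ suffices. The gap-visitation complexity here is of order $\epsilon^{-2}$. At finite $\epsilon$ no exact tie is needed, since the rate is $\epsilon^{-2/3}$ whenever $p\le\epsilon^{2/3}$ and $\Delta\le\epsilon^{1/3}$.

### 1.2 Organization

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the formula and the five rates. Section 5 treats side information. Section 6 gives the algorithm and outlines the analysis, and Section 7 lists open questions. Complete proofs are in the appendix.

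## 2 Related Work

**Instance-Dependent Upper Bounds.** Following Wagenmaker et al. (2022), bounds in terms of policy gaps were obtained by Wagenmaker and Jamieson (2022) and Al-Marjani et al. (2023a). Tirinzoni et al. (2022) nearly settle MDPs known to be deterministic. The closest work is that of Narang et al. (2024), who estimate differences from a reference policy. Our variance term uses that idea. Their bound has an additive term of order $\epsilon^{-5/3}$ when the optimal policy is not unique. To our knowledge, this is the best previously published rate for the example above with $p=\Delta=0$. For exact identification of a unique optimal policy, Kone and Jamieson (2026) attain the optimal complexity as $\delta\to0$.

**Lower Bounds.** Al-Marjani et al. (2023b) prove a lower bound by perturbing rewards. The quantity in it stays bounded on our example with $p=\Delta=0$. Narang et al. (2024, Lemma 1) show, for a class of two policies, that rare transitions can force $1/\epsilon$ episodes. Our fractional lower bounds perturb a rare transition and a later decision together. The change-of-measure step is standard (Kaufmann et al., 2016).

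**Classifications of Rates.** Finite lists of possible rates are known for partial monitoring (Bartók et al., 2014) and for learning curves (Bousquet et al., 2021). We know of no such result for PAC RL. Reducing a statistical rate to a modulus of continuity follows Donoho and Liu (1991). The chained polynomials of Appendix C are modeled on classical examples for the Łojasiewicz inequality (see Kollár, 1999).

## 3 Preliminaries

**Markov Decision Processes.** An MDP $\mathcal M$ has horizon $H$, a set of at most $S$ states for each step, and $A\ge2$ actions. A *node* is a state together with its step, $y=(s,h)$. A *pair* is a node together with an action, $z=(y,a)$. Playing $z$ yields a reward in $[0,1]$, with mean $r(z)$ and standard deviation $\sigma_R(z)$. Independently, if $h<H$, it yields a next node drawn from $P_z$. We treat the initial distribution as the transition out of a root node at step $0$, which has one action and no reward. Until Section 5, all reward and transition laws are unknown and may depend on the step.

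**Notation.** Let $N=SAH+1$, which bounds the number of pairs. We write $a\lesssim b$ if $a\le\mathrm{poly}(N)\,b$ for a universal polynomial. Logarithms are natural.

**Gaps and Visitations.** Policies are Markov and may be stochastic. The value functions $V^\pi,V^\star,Q^\star$ are defined as usual, and $V_0$ denotes a value at the root. The gap of $z=(y,a)$ is $\Delta(z)=V^\star(y)-Q^\star(z)$.

For nodes or pairs $u,u'$, let $w^\pi(u'|u)$ be the probability of visiting $u'$ when starting from $u$ and then following $\pi$. We omit $u$ when it is the root. The *maximum reachability* is $W(u)=\max_\pi w^\pi(u)$, and $u$ is *reachable* if $W(u)>0$. Concatenating policies gives
$$W(u)\,w^\pi(u'|u)\le W(u').\tag{3.1}$$
By the performance-difference lemma, the suboptimality $\Gamma(\pi)=V_0^\star-V_0^\pi$ satisfies, for every node $y$,
$$\Gamma(\pi)=\sum_z w^\pi(z)\Delta(z)\ \ge\ w^\pi(y)\big(V^\star(y)-V^\pi(y)\big).\tag{3.2}$$

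**Deviations and Ties.** Fix a deterministic policy $\pi^\star$ that has gap zero at every node, and write $w^\star=w^{\pi^\star}$. A *deviation* is a pair $x=(y,a)$ with $a\ne\pi^\star(y)$. It is a *tie* if $\Delta(x)=0$. A tie is *on-path* if some policy with $\Gamma(\pi)=0$ visits it with positive probability. It is *off-path* if it is reachable but not on-path.

**PAC Reinforcement Learning Problem.** An algorithm is $(\epsilon,\delta)$-PAC for a class of MDPs if, on each of them, it stops and returns a policy with $\Gamma\le\epsilon$ with probability at least $1-\delta$. Let $T^\star(\mathcal M,\epsilon,\delta)$ be the least $n$ such that some $(\epsilon,\delta)$-PAC algorithm stops within $n$ episodes on $\mathcal M$ with probability at least $1/2$. Lower bounds on $T^\star$ thus apply even to algorithms tuned to $\mathcal M$. We say that $\mathcal M$ has *exponent* $\gamma$ if, for every sufficiently small $\delta$,
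$$\lim_{\epsilon\to0}\frac{\log(1+T^\star(\mathcal M,\epsilon,\delta))}{\log(1/\epsilon)}=\gamma .$$

## 4 The Five Rates

For a reachable deviation $x=(y,a)$, let $d_x(z)=w^\star(z|x)-w^\star(z|y)$ be the change in visitations that it causes. Let $\sigma(z)^2=\sigma_R(z)^2+\mathrm{Var}_{y'\sim P_z}V^\star(y')$, and define
$$v(x)=\sum_{z:\,d_x(z)\neq0}\frac{d_x(z)^2\sigma(z)^2}{W(z)},\qquad g_\epsilon(x)=\min_{\pi}\frac{\Gamma(\pi)+\epsilon}{w^\pi(x)}.$$
The minimum is over deterministic policies with $w^\pi(x)>0$.

**Definition 4.1 (Deviation Complexity).** For a reachable deviation $x$, with $v,g_\epsilon,W,\Delta$ evaluated at $x$, let
$$\mathcal T_x=\frac{v}{g_\epsilon^2}+\frac1{Wg_\epsilon}+\min\Big\{\frac v{\Delta^2},\Big(\frac v{\epsilon^2}\Big)^{1/3},\frac1\epsilon\Big\}+\min\Big\{\frac1{W\Delta},\frac1{\sqrt{W\epsilon}},\frac1\epsilon\Big\},$$
where division by zero gives $+\infty$. For an unreachable deviation let $\mathcal T_x=1/\epsilon$. The *deviation complexity* is $\mathcal T(\mathcal M,\epsilon)=\max_x\mathcal T_x$.

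**Theorem 2.** *For every MDP $\mathcal M$, every $\epsilon\in(0,1/12)$ and every $\delta\le(5N)^{-4}$, with $\mathcal T=\mathcal T(\mathcal M,\epsilon)$,*
$$\mathcal T\log\tfrac1\delta\ \lesssim\ T^\star(\mathcal M,\epsilon,\delta)\ \lesssim\ \mathcal T\log^4(2+\mathcal T)\log\tfrac1\delta .$$
*A single computationally efficient $(\epsilon,\delta)$-PAC algorithm meets the upper bound on every $\mathcal M$ with probability at least $1-\delta$.*

Letting $\epsilon\to0$ gives our main result.

**Theorem 3 (Five Rates).** *Assign a number to each deviation as follows.*

| Deviation $x$ | Number |
|---|---|
| on-path tie with $v(x)>0$ | $2$ |
| on-path tie with $v(x)=0$, or any unreachable deviation | $1$ |
| off-path tie with $v(x)>0$ | $2/3$ |
| off-path tie with $v(x)=0$ | $1/2$ |
| reachable with $\Delta(x)>0$ | $0$ |

*The exponent of $\mathcal M$ exists and equals the largest number assigned to any of its deviations. All five exponents occur with $S=A=H=2$.*

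### 4.1 Interpreting the Rates

Suppose each pair $z$ is sampled $KW(z)$ times. The advantage of a deviation $x$ is then known to within about
$$E_K(x)=\sqrt{\frac{v(x)}K}+\frac1{KW(x)}.\tag{4.1}$$
The first term is ordinary noise. The second accounts for outcomes too rare to have been observed. A tie is thus resolved to accuracy $K^{-1/2}$ if $v>0$, and to accuracy $K^{-1}$ if $v=0$.

This error is weighted by the chance of arriving at $x$. The weight is a constant for an on-path tie. For an off-path tie it is $1/K$, the probability of an unobserved transition. The four products are $K^{-1/2},K^{-1},K^{-3/2},K^{-2}$, and they give the four terms of $\mathcal T_x$.

The tolerance $g_\epsilon$ is related to the return gaps of Dann et al. (2021). By (3.2), $g_\epsilon\ge\Delta+\epsilon/W$, so it refines the tolerance in the gap-visitation complexity.

Attaining a fractional rate can require playing actions that are known to be bad.

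**Proposition 4.** *Consider the motivating example with $p=\Delta=0$, which has exponent $2/3$. Let an $(\epsilon,\delta)$-PAC algorithm, $\delta\le1/144$, sample with a rule whose expected regret on this MDP after $n$ episodes is at most $C_1n^\alpha+C_2$ for all $n$, where $\alpha\in[0,1)$. If it stops within $n\ge1$ episodes with probability at least $1/2$, then $n\ge c\,\epsilon^{-2/(2+\alpha)}$, where $c>0$ depends only on $C_1,C_2$.*

Wagenmaker et al. (2022) separate low regret from PAC optimality along families of MDPs. Here the separation appears in the exponent of a single MDP. The case $\alpha=0$ shows that a learner that avoids the off-path state needs order $1/\epsilon$ episodes.

**Remark 4.1 (Dependence on $S,A,H$).** We have not optimized the polynomial factors in Theorem 2. On instances where earlier bounds have the correct rate in $\epsilon$, they can be much sharper in $S$, $A$ and $H$.

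## 5 Side Information Creates New Rates

Minimax analyses often assume that rewards are known, since this barely affects the worst case. For individual instances it changes the list of rates.

**Theorem 5 (Known Rewards).** *Suppose the rewards are deterministic and known, and the transitions are unrestricted. Then every MDP has an exponent, and the set of exponents that occur is exactly*
$$\{2/k:\ k=1,2,3,\dots\}\cup\{0\}.$$

The reason is that a value is affine in each transition row separately, so the worst nearby loss vanishes to an integer order. In a *stationary* MDP, rewards and transitions do not depend on the step. One row can then be used many times in an episode, and values are general polynomials.

**Theorem 6 (Stationary MDPs).** *Suppose the MDP is known to be stationary, and its initial state, its deterministic rewards and the support of each transition row are known. Then every MDP has an exponent, and the set of exponents that occur is exactly*
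$$\{2,\,1,\,\tfrac23,\,\tfrac12\}\ \cup\ \big(\mathbb Q\cap[0,\tfrac25]\big).$$

For example, some MDP in this setting has exponent $3/8$, and none has exponent $3/7$.

## 6 Algorithm and Proof Sketch

### 6.1 Models That Are Hard to Rule Out

For $K>0$ let $\kappa(u)=1/(KW(u))\in(0,\infty]$ and $\rho(u)=\min\{1,\sqrt{\kappa(u)}\}$. Let $B_K(\mathcal M)$ be the set of MDPs $\mathcal M'$ such that, for all $z$ and $y'$,
$$|r'(z)-r(z)|\le\rho(z)\sigma_R(z)+\rho(z)^2,\qquad|P'_z(y')-P_z(y')|\le\rho(z)\sqrt{P_z(y')}+\rho(z)^2 .$$
These constraints are vacuous when $\rho(z)=1$. The next three lemmas hold for a universal polynomial $L=L(N)\ge1$.

**Lemma 6.1.** *If $K\ge L\,\mathcal T(\mathcal M,\epsilon)$, then $\pi^\star$ is $\epsilon$-optimal in every member of $B_K(\mathcal M)$.*

**Lemma 6.2.** *For every $K\ge1$ there is a list of at most $3N^2$ members of $B_K(\mathcal M)$ with the following properties.*

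1. *Under any policy, the KL divergence of one episode from $\mathcal M$ to any member is at most $7H/K$.*
2. *If some policy is $\epsilon$-optimal in every member, then $\mathcal T(\mathcal M,\epsilon)\le LK$. If $K=1$ and $\epsilon<1/12$, there is no such policy.*

Each member of the list alters one decision, and may also open a rare transition that leads toward it. Together, the two lemmas identify $\mathcal T$ as the scale at which one policy becomes good for the whole neighborhood.

### 6.2 The Algorithm

**Lemma 6.3.** *For $K\ge1$ and $\delta'\le1/2$, an efficient procedure $\mathrm{Estimate}(K,\delta')$ uses $\lesssim K\log^3(2K)\log(1/\delta')$ episodes and returns an MDP $\widehat{\mathcal M}$. With probability at least $1-\delta'$,*
$$\mathcal M\in B_{K/L}(\widehat{\mathcal M}),\qquad B_{K'}(\widehat{\mathcal M})\subseteq B_{K'/L}(\mathcal M)\quad\text{for all }0<K'\le K.$$

The procedure samples in proportion to reachability, using the reward-free exploration of Jin et al. (2020). Our formula serves as the stopping rule.

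**Algorithm 1.** For $j=1,2,\dots$:

1. Set $K=2^j$ and $\widehat{\mathcal M}\leftarrow\mathrm{Estimate}(K,\delta/(2j^2))$.
2. If $K\ge L^2\,\mathcal T(\widehat{\mathcal M},\epsilon)$, return the optimal policy of $\widehat{\mathcal M}$ used to compute $\mathcal T$.

The quantities $W,\Delta,v$ are computed by dynamic programming, and $g_\epsilon$ by a linear-fractional program over visitation distributions. Correctness follows from Lemma 6.1 applied to $\widehat{\mathcal M}$. Termination follows from Lemma 6.2 applied to $\widehat{\mathcal M}$, because the true optimal policy is eventually good on the whole list built around the estimate.

## 7 Conclusion

We determined all possible growth rates of the sample complexity of PAC RL in three models. Two questions remain open.

- Which exponents occur for stationary MDPs whose rewards and supports are unknown? Our construction uses knowledge of both.
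- Our general lower bound assumes that $\delta$ is polynomially small in $N$, and those of Section 5 need a smaller $\delta$. Does Theorem 2 hold at constant confidence?

## Appendix A: Proof of Theorem 2

By (3.1), with $0\cdot\infty=0$,
$$w^\pi(u'|u)\kappa(u')\le\kappa(u),\qquad w^\pi(u'|u)\rho(u')^2\le\rho(u)^2,\qquad\sum_zw^\pi(z)\rho(z)^2\le\frac NK.\tag{A.1}$$
In particular $|d_x(z)|\kappa(z)\le\kappa(x)$. For $\mathcal M'\in B_K(\mathcal M)$, the AM-GM inequality gives $|P'_z(y')-P_z(y')|\le P_z(y')/(2H)+2H\rho(z)^2$. Since $2SH\le N$, every function $f\ge0$ satisfies
$$|P_z'f-P_zf|\le\frac{P_zf}{2H}+N\rho(z)^2\|f\|_\infty.\tag{A.2}$$

### A.1 A Reformulation of the Complexity

Recall $E_K$ from (4.1). Say that condition $\mathsf C(K,\lambda)$ holds if both of the following do.

- (i) $E_K(x)\le\lambda g_\epsilon(x)$ for every reachable deviation $x$.
- (ii) Either $\lambda\epsilon K\ge1$, or every deviation $x$ is reachable and satisfies $E_K(x)\le\lambda(\Delta(x)+\epsilon K)$.

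**Lemma A.1.** *If $\lambda\ge1$ and $\mathsf C(K,\lambda)$ holds, then $\mathcal T\le8\lambda^2K$. If $\lambda\le1$ and $\mathcal T\le\lambda^2K/4$, then $\mathsf C(K,\lambda)$ holds.*

*Proof.* For the first claim, (i) bounds each of the first two terms of $\mathcal T_x$ by $\lambda^2K$. If $\lambda\epsilon K\ge1$, the other terms, and $\mathcal T_x$ for unreachable $x$, are at most $1/\epsilon\le\lambda K$. Otherwise each $x$ has $E_K\le2\lambda\Delta$ or $E_K\le2\lambda\epsilon K$. The former bounds the first entries of the two minima by $4\lambda^2K$ and $2\lambda K$. The latter does the same for their second entries.

For the second claim, the first two terms give $\sqrt{v/K}\le\lambda g_\epsilon/2$ and $\kappa\le\lambda g_\epsilon/2$, which is (i). If $\lambda\epsilon K<1$, then $1/\epsilon>\mathcal T$. So all deviations are reachable and neither minimum is attained at $1/\epsilon$. The remaining entries show that $\sqrt{v/K}$ and $\kappa$ are each at most $(\lambda/2)\max\{\Delta,\epsilon K\}$. ∎

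### A.2 Proof of Lemma 6.1

By Lemma A.1 we may assume $\mathsf C(K,\lambda)$ for a $\lambda=1/\mathrm{poly}(N)$ chosen below. Fix $\mathcal M'\in B_K(\mathcal M)$, and let $V',Q'$ be the values of $\pi^\star$ in $\mathcal M'$. All visitations in this proof refer to $\mathcal M$.

**Errors in the advantages.** Put $e(z)=r'(z)-r(z)+(P'_z-P_z)V'$. Unrolling the Bellman equations gives
$$V'(y)-V^\star(y)=\sum_zw^\star(z|y)e(z),\qquad Q'(x)-Q^\star(x)=\sum_zw^\star(z|x)e(z).$$
The definition of $B_K$ gives $|e(z)|\lesssim\rho(z)$, so (A.1) yields $|V'(y)-V^\star(y)|\lesssim\rho(y)$. To sharpen the bound on $e$, write
$$(P'_z-P_z)V'=(P'_z-P_z)(V^\star-P_zV^\star)+(P'_z-P_z)(V'-V^\star).$$
For the first term use $\sqrt{P_z(y')}\,|V^\star(y')-P_zV^\star|\le\sigma(z)$. For the second use $\sqrt{P_z(y')}\,\rho(y')\le\rho(z)$, which follows from (A.1). This gives
$$|e(z)|\lesssim\sigma(z)\rho(z)+\rho(z)^2 .$$

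Let $\xi(x)=|\sum_zd_x(z)e(z)|$, with $d_x$ defined by the same formula for every pair $x=(y,a)$. Then $Q'(x)-V'(y)\le-\Delta(x)+\xi(x)$. We have $\xi(x)=0$ unless $x$ is a deviation. For reachable deviations, the last display gives $\xi(x)\le L_0E_K(x)$ for a polynomial $L_0\ge1$. Choose $\lambda$ so that $\eta:=L_0\lambda=1/(4N^3)$. By (i), every deterministic $\pi$ satisfies
$$\sum_xw^\pi(x)\xi(x)\le N\eta\,(\Gamma(\pi)+\epsilon).\tag{A.3}$$

**The loss from an arbitrary node.** Let $U(y)\in[0,H]$ be the suboptimality of $\pi^\star$ from $y$ in $\mathcal M'$. Let $\pi'$ be deterministic and optimal at every node of $\mathcal M'$. With $x=(y,\pi'(y))$,
$$U(y)=Q'(x)-V'(y)+P'_xU\le-\Delta(x)+\xi(x)+P'_xU.\tag{A.4}$$
We claim that $\|U\|_\infty\le H\eta\epsilon K$. This is immediate if $\lambda\epsilon K\ge1$. Otherwise (ii) gives $\xi-\Delta\le\eta\epsilon K$ at every pair, and the claim follows from (A.4) by backward induction.

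**The loss from the root.** Let $m_h$ be the mean of $U$ at step $h$ when $\pi'$ is run in $\mathcal M$, and let $m=\max_hm_h$. Apply (A.2) in (A.4), average, and sum from step $h$ onward. Using (A.1), (A.3) and the claim,
$$m_h\le-\sum_{x\text{ at steps}\ge h}w^{\pi'}(x)\Delta(x)+N\eta(\Gamma(\pi')+\epsilon)+\frac m2+N^3\eta\epsilon .$$
Maximizing over $h$ gives $m/2\le N\eta(\Gamma(\pi')+\epsilon)+N^3\eta\epsilon$. Substituting this at $h=0$,
$$m_0\le-\Gamma(\pi')+2N\eta(\Gamma(\pi')+\epsilon)+2N^3\eta\epsilon\le\epsilon .$$
Since $m_0$ is the suboptimality of $\pi^\star$ in $\mathcal M'$, the lemma follows. ∎

### A.3 Proof of Lemma 6.2

**The list.** We use three modifications of $\mathcal M$. In all of them, $y$ and $z$ lie at steps $h\ge1$.

*Favor action $b$ at $y$.* Let $t_0=2H/(2H+1)$ and $t=t(y)=\min\{\kappa(y),t_0\}$. For each action $a$ at $y$, mix the reward law, with weight $t$, with a point mass at $\mathbb 1\{a=b\}$. Mix each transition out of $y$, with weight $t$, with a point mass at one fixed next node. In the new model, every $a\ne b$ has gap at least
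$$t-(1-t)\Delta(y,b).\tag{A.5}$$

*Tilt $z$ up or down.* This is defined only if $\sigma(z)\ge3H\sqrt{\kappa(z)}$. Of the reward and the next optimal value at $z$, take the one with the larger variance $s^2\ge\sigma(z)^2/2$, and let $\phi$ be its centered version. Multiply the corresponding reward or transition law by $1\pm\sqrt{\kappa(z)}\,\phi/s$. This factor lies in $[1/2,3/2]$, and it shifts the mean by $\pm s\sqrt{\kappa(z)}$.

*Jump to $y$.* Mix every transition at the step before $y$, with weight $1/(2K)$, with a point mass at $y$. Every policy then visits $y$ with probability at least $1/(2K)$.

The list contains every favor and every tilt, either alone or combined with one jump to a node at the same or an earlier step. It has at most $3N^2$ members.

All members lie in $B_K(\mathcal M)$. Favors and jumps alter different rows, and move means and probabilities by at most $\rho^2$. A tilt has $\kappa(z)<1$ and satisfies the constraints because $P_z(y')\phi(y')^2\le s^2$ for transitions and $s=\sigma_R(z)$ for rewards.

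Mixing with weight $t$ costs KL divergence at most $-\log(1-t)\le t/(1-t)$. A tilt costs at most $\kappa(z)$ per visit, since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. A node is visited with probability at most $W$. So per episode a favor costs at most $(4H+2)/K$, and a tilt or a jump at most $1/K$. This proves property 1.

Now let $\hat\pi$ be $\epsilon$-optimal in every member. We show that $\mathsf C(K,\lambda)$ holds with $\lambda\lesssim1$, and then apply Lemma A.1.

**Step 1: favors with jumps.** Call a deviation $x=(y,a)$ *contested* if $t(y)=t_0$ or $\Delta(x)\le t(y)/2$. For such $x$, choose $b\in\{a,\pi^\star(y)\}$ with $\hat\pi(b|y)\le1/2$. Since $\Delta\le H$, the gap (A.5) is at least $t(y)/2$. So when $b$ is favored, $\hat\pi$ loses at least $t(y)/4$ from $y$. Applying (3.2) without and with a jump to $y$,
$$w^{\hat\pi}(y)\,t(y)\le4\epsilon,\qquad t(y)\le8\epsilon K.\tag{A.6}$$

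If $K=1$, every $t(y)$ equals $t_0\ge2/3$, so $\epsilon\ge1/12$. This proves the last assertion of the lemma. In general, if $12\epsilon K<1$, then no node has $t(y)=t_0$. In that case all nodes are reachable, $t(y)=\kappa(y)$, and every deviation satisfies
$$\kappa(x)\le2\Delta(x)+8\epsilon K.\tag{A.7}$$

**Step 2: favors alone.** We claim that every deterministic $\pi$ and every reachable deviation $x$ satisfy
$$w^\pi(x)\kappa(x)\lesssim\Gamma(\pi)+\epsilon.\tag{A.8}$$
If $12\epsilon K\ge1$, the left side is at most $1/K\le12\epsilon$. So assume $12\epsilon K<1$.

Let $D(y)$ be the probability that $\hat\pi$ visits $y$ and deviates there. Favoring $\pi^\star(y)$ at $y$ shows that $\kappa(y)D(y)\le\epsilon$. Coupling $\hat\pi$ with $\pi^\star$ until the first deviation gives
$$w^\star(y)\le w^{\hat\pi}(y)+\sum_{y'\text{ before }y}D(y')\,w^\star(y|y').$$
Multiply by $\kappa(y)$ and use (A.1) and (A.6). At every node with a contested deviation, this gives $w^\star(y)\kappa(y)\le(N+4)\epsilon$.

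Let $f(x')$ be the probability that the first deviation made by $\pi$ is $x'=(y',a')$. Then $f(x')\le\min\{w^\star(y'),w^\pi(x')\}$ and $w^\pi(x)=\sum_{x'}f(x')w^\pi(x|x')$. Uncontested deviations have $\kappa<2\Delta$. Hence, by (A.1) and (3.2),
$$w^\pi(x)\kappa(x)\le\sum_{x'}f(x')\kappa(x')\le2\Gamma(\pi)+N(N+4)\epsilon .$$

**Step 3: tilts.** Fix a reachable deviation $x=(y,a)$ at step $h$. For each $z$ with $d_x(z)\neq0$, put $\beta_z=|d_x(z)|\sigma(z)\sqrt{\kappa(z)}$. Then $\sqrt{v(x)/K}\le\sum_z\beta_z$. If $z$ cannot be tilted,
$$\beta_z\le3H|d_x(z)|\kappa(z)\le3H\kappa(x).\tag{A.9}$$

Suppose $z$ can be tilted, and let $\pi$ be deterministic with $w^\pi(x)>0$. Let $\pi_2$ follow $\pi$ before step $h$ and $\pi^\star$ from step $h$ on. Let $\pi_1$ be the same, except that it plays $a$ at $y$. By (3.2), $\Gamma(\pi_i)\le\Gamma(\pi)$. Also $w^{\pi_1}(z)-w^{\pi_2}(z)=w^\pi(x)d_x(z)$.

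Both policies follow $\pi^\star$ after $z$, so the two tilts change their values by $\pm w^{\pi_i}(z)s\sqrt{\kappa(z)}$. The value of $\hat\pi$ is affine in the tilted law, so its two tilted values sum to at most $2V_0^\star$. Compare $\hat\pi$ with $\pi_1$ in one tilt and with $\pi_2$ in the other, choosing the order by the sign of $d_x(z)$. This gives
$$w^\pi(x)\beta_z/\sqrt2\le2\Gamma(\pi)+2\epsilon.\tag{A.10}$$

Now make the same comparison starting from $y$. Each tilt also appears in the list with a jump to $y$, so by (3.2), $\hat\pi$ loses at most $2\epsilon K$ from $y$ in each. Therefore
$$\beta_z/\sqrt2\le\Delta(x)+4\epsilon K.\tag{A.11}$$

Condition (i) follows from (A.8), (A.9) and (A.10). Condition (ii) holds with $\lambda\ge12$ if $12\epsilon K\ge1$, and otherwise follows from (A.7), (A.9) and (A.11). ∎

### A.4 Proof of Lemma 6.3

We use two published results.

- Jin et al. (2020, Theorem 3.3): with $O(S^3AH^5K\log^3(4SAHK))$ episodes, one can efficiently compute a mixture of policies such that the following holds with probability at least $3/4$. The mixture visits every pair $z$ having $W(z)\ge1/K$ with probability at least $W(z)/(2SAH)$. (We pad the state sets to a common size.)
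- Maurer and Pontil (2009, Theorem 10): for $n\ge2$ i.i.d. samples in $[0,1]$, with probability at least $1-\delta$, the sample standard deviation is within $\sqrt{2\log(2/\delta)/(n-1)}$ of the true one.

**The procedure.** Run the first routine $\lceil8\log(3/\delta')\rceil$ times and mix the outputs uniformly. By Hoeffding's inequality, at least half the runs succeed with probability at least $1-\delta'/3$. Play the resulting mixture for $\lceil CNK\log(N/\delta')\rceil$ episodes, for a large absolute constant $C$. Return the empirical MDP, with arbitrary laws at unvisited pairs.

By a Chernoff bound, with probability at least $1-\delta'/3$, every $z$ with $KW(z)\ge1$ gets at least $(C/8)KW(z)\log(N/\delta')$ samples. Given their number, these samples are i.i.d. Apply Bernstein's inequality, the second result, and a union bound. (Passing from the unbiased variance to the empirical one changes the standard deviation by at most $1/n$.) With total probability at least $1-\delta'$,
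$$\widehat{\mathcal M}\in B_K(\mathcal M),\qquad|\hat\sigma_R(z)-\sigma_R(z)|\le\rho(z)\ \text{ for all }z.$$
For pairs with $KW(z)<1$ these conditions are vacuous. The first condition also gives $|\sqrt{\hat P_z(y')}-\sqrt{P_z(y')}|\le2\rho(z)$.

**Comparing the neighborhoods.** Fix a policy and a node $y$. Apply (A.2) to the probability of reaching $y$ in $\widehat{\mathcal M}$, viewed as a function of the starting node, and unroll under $\mathcal M$. Use (A.1) and $1/2\le(1\pm\frac1{2H})^H\le2$, and then maximize over policies:
$$W(y)/2-N^2/K\le\widehat W(y)\le2W(y)+2N^2/K .$$
So for every $K'\le K$, the quantities $\max\{1,K'W\}$ and $\max\{1,K'\widehat W\}$ agree up to a factor $\mathrm{poly}(N)$. The same is then true of the radii $\rho$ of the two models at scale $K'$. Both claims now follow from the triangle inequality and the bounds on $\hat\sigma_R$ and $\sqrt{\hat P}$. ∎

### A.5 Completing the Proof

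**Lemma A.2.** *Suppose $m$ MDPs in the class have no common $\epsilon$-optimal policy, and $\delta\le(6m)^{-2}$. Suppose an $(\epsilon,\delta)$-PAC algorithm stops within $n$ episodes on $\mathcal M$ with probability at least $1/2$. Then the KL divergence of its first $n$ episodes, from $\mathcal M$ to one of these MDPs, is at least $\log(1/\delta)/(4m)$.*

*Proof.* For each of the $m$ MDPs, consider the event that the algorithm stops by episode $n$ with a policy that is not $\epsilon$-optimal there. One of these events has probability $q\ge1/(2m)$ under $\mathcal M$, and probability at most $\delta$ under its own MDP. By data processing, the divergence is at least $q\log(q/(e\delta))\ge\log(1/\delta)/(4m)$. ∎

**Lower bound.** Take $K=\max\{1,\mathcal T/(2L)\}$. The list of Lemma 6.2 then has no common $\epsilon$-optimal policy. Lemma A.2 and the chain rule give $7HT^\star/K\ge\log(1/\delta)/(12N^2)$.

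**Upper bound.** With probability at least $1-\delta$, all calls to $\mathrm{Estimate}$ succeed. If the algorithm stops, then $\mathcal M\in B_{K/L}(\widehat{\mathcal M})$ and $K/L\ge L\,\mathcal T(\widehat{\mathcal M},\epsilon)$. The output is $\epsilon$-optimal by Lemma 6.1.

Suppose $K\ge L^5\max\{1,\mathcal T\}$. The list of Lemma 6.2 for $\widehat{\mathcal M}$ at scale $K/L^3$ lies in $B_{K/L^4}(\mathcal M)$, where $\pi^\star$ is $\epsilon$-optimal by Lemma 6.1. Hence $\mathcal T(\widehat{\mathcal M},\epsilon)\le K/L^2$, and the algorithm stops. Definition 4.1 gives $\mathcal T\ge1/H$, so the last round has $K\lesssim\mathcal T$. Summing the costs in Lemma 6.3 proves Theorem 2. ∎

## Appendix B: Proofs for the Five Rates

**Proof of Proposition 1.** We prove the statement for $\epsilon$ and $\delta$ as in Theorem 2. Here $N=9$, so all constants are absolute. The deviations at $s_0$ and $s_1$ have gap at least $1/4$ and reachability at least $1/2$, so they contribute $O(1)$.

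For $x=(s_2,a_2)$ we have $W=1$, $v\in[1/4,1/2]$ and $g_\epsilon=\Theta(\min\{1,\Delta+\epsilon/p\})$. The first and third terms of $\mathcal T_x$ dominate the other two. Their sum is $\Theta(\min\{\Delta^{-2},p^2\epsilon^{-2}+\epsilon^{-2/3}\})$, and Theorem 2 applies. ∎

**Proof of Theorem 3.** There are finitely many deterministic policies. So as $\epsilon\to0$, we have $g_\epsilon(x)=\Theta(\epsilon)$ for an on-path tie and $g_\epsilon(x)=\Theta(1)$ for any other reachable deviation. Substituting in Definition 4.1 gives $\mathcal T_x=\Theta(\epsilon^{-\gamma})$, with $\gamma$ as in the table. Theorem 2 then gives the exponent.

In the motivating example, $\Delta>0$ gives exponent $0$. For $\Delta=0$, the exponent is $2$ if $p>0$ and $2/3$ if $p=0$. Replacing both rewards at $s_2$ by the constant $1/2$ changes these to $1$ and $1/2$. ∎

**Proof of Proposition 4.** Each visit to $s_2$ requires playing $a_2$ in $s_0$, which has gap at least $1$. So the expected number of visits in $n$ episodes is at most $B=(1+C_1+C_2)n^\alpha$.

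Define two alternatives. In both, $a_1$ leads from $s_0$ to $s_2$ with probability $u=1/(8n)$. The mean reward of $(s_2,a_1)$ is $1/2\pm\theta$, where $\theta=1/(4\sqrt B)$.

The divergence over $n$ episodes is at most $2nu+4B\theta^2=1/2<\log(144)/8$. By Lemma A.2, the two alternatives have a common $\epsilon$-optimal policy. That policy reaches $s_2$ with probability at least $u$, and its two losses from $s_2$ sum to $\theta$. Hence $u\theta\le2\epsilon$, which gives $n^{1+\alpha/2}\ge1/(64\epsilon\sqrt{1+C_1+C_2})$. ∎

## Appendix C: Proofs for Side Information

Constants in this appendix may depend on $\mathcal M$. Let $\mathfrak M$ be the class of MDPs consistent with the side information, and let $\Pi$ be the finite set of deterministic policies. Define
$$\omega(K)=\min_{\pi\in\Pi}\ \sup_{\mathcal M'\in\mathfrak M\cap B_K(\mathcal M)}\Gamma_{\mathcal M'}(\pi).$$
By Lemma 6.1, $\omega(K)\to0$ as $K\to\infty$.

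**Lemma C.1.** *In either setting of Section 5, if $\omega(K)=\Theta(K^{-k/2})$ with $k>0$, then the exponent is $2/k$. If $\omega(K)=0$ for large $K$, the exponent is $0$.*

*Proof.* Change Algorithm 1 so that it stops once some $\pi\in\Pi$ is $\epsilon$-optimal throughout $\mathfrak M\cap B_{K/L}(\widehat{\mathcal M})$, and returns that policy. By Lemma 6.3 it is $(\epsilon,\delta)$-PAC and stops once $\omega(K/L^2)\le\epsilon$. This gives both upper bounds.

For the lower bound, choose for each $\pi\in\Pi$ a model $\mathcal M_\pi\in\mathfrak M\cap B_K(\mathcal M)$ in which $\pi$ loses at least $\omega(K)/2$. A stochastic policy is a mixture of deterministic ones, with weights that do not depend on the model. One weight is at least $1/|\Pi|$. So these models have no common $\epsilon$-optimal policy if $\omega(K)>2|\Pi|\epsilon$, which holds for $K=c\epsilon^{-2/k}$ with $c$ small.

Rewards agree across the class. For large $K$, every reachable pair satisfies
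$$\mathrm{KL}(P_z\|P'_z)\le\sum_{y':P'_z(y')>0}\frac{(P_z(y')-P_z'(y'))^2}{P'_z(y')}=O(1/K).$$
Lemma A.2 now gives $T^\star=\Omega(K)$ for $\delta\le(6|\Pi|)^{-2}$. ∎

### C.1 Proof of Theorem 5

**No other exponents occur.** For reachable $z$, let $\mathcal Q_z(\theta)$ be the polytope of probability vectors that are coordinatewise within $\theta$ of $P_z$ on its support and at most $\theta^2$ off it. For unreachable $z$, let it be the whole simplex. Put $\mathcal Q(\theta)=\prod_z\mathcal Q_z(\theta)$. For large $K$,
$$\mathcal Q(cK^{-1/2})\subseteq\mathfrak M\cap B_K(\mathcal M)\subseteq\mathcal Q(CK^{-1/2}).$$

At a vertex of $\mathcal Q_z(\theta)$, all but at most one coordinate lie at an endpoint of their allowed intervals. So the vertices come from a finite list of vectors that are polynomial in $\theta$. Each vector in this list is feasible either for all small $\theta>0$ or for none.

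The function $V_0^{\pi'}-V_0^\pi$ is affine in each row, so its maximum over $\mathcal Q(\theta)$ is attained at a tuple of vertices. Hence $\min_\pi\max_{\pi'}\max_{\mathcal Q(\theta)}(V_0^{\pi'}-V_0^\pi)$ is a finite min-max of polynomials in $\theta$. For small $\theta$ it equals one of them. As it tends to zero, it is either identically zero or $\Theta(\theta^k)$ for an integer $k\ge1$. Apply Lemma C.1.

**Every listed exponent occurs.** Exponent $0$ occurs when $H=1$. For $k\ge1$, take $H=k+1$ and two actions. Use one state at step 1 and states $\{+,-\}$ afterward, with all transitions uniform. Both actions pay $0$ at step 1. Later, action 2 pays $0$ and action 1 pays $1$, except that action 1 pays $1/2$ in state $-$ at the last step.

In every nearby model, action 1 is optimal after step 1. The optimal values of the two first actions then differ by $\frac12\theta_1\cdots\theta_k$, where
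$$\theta_1=P'_1(+|1)-P'_1(+|2),\qquad\theta_h=P'_h(+|+,1)-P'_h(+|-,1)\quad(2\le h\le k).$$
The $\theta_h$ range independently over symmetric intervals of length $\Theta(K^{-1/2})$. So $\omega(K)=\Theta(K^{-k/2})$. ∎

### C.2 Growth Orders of Polynomials

For a continuous function $f$ near the origin of $\mathbb R^n$, let $\mu_f(\rho)=\max_{\|\theta\|\le\rho}\max\{f(\theta),0\}$. If $f$ is a polynomial, $\mu_f$ is semialgebraic by the Tarski–Seidenberg theorem. By Puiseux expansion it is then either zero for small $\rho$, or $\Theta(\rho^k)$ for a rational $k$ (Bochnak et al., 1998). In the second case we call $k$ the *order* of $f$.

**Lemma C.2.** *If a polynomial has order $k>0$, then $k\in\{1,2,3,4\}$ or $k\ge5$.*

*Proof.* We have $f(0)=0$. If $\nabla f(0)\ne0$, then $k=1$. Otherwise, if the Hessian has a positive eigenvalue, then $k=2$.

In the remaining case write $\theta=(u,w)$, where $w$ lies in the kernel of the Hessian and $u$ in its orthogonal complement. Near the origin, $f$ is strictly concave in $u$. By the implicit function theorem it is maximized at a smooth $u(w)=O(\|w\|^2)$. The smooth function $\psi(w)=f(u(w),w)$ is $O(\|w\|^3)$, and $\mu_\psi(\rho/2)\le\mu_f(\rho)\le\mu_\psi(\rho)$ for small $\rho$.

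If the cubic Taylor term of $\psi$ is nonzero, it takes a positive value because it is odd, so $k=3$. If it vanishes and the quartic term takes a positive value, then $k=4$. Otherwise $\psi(w)\le C\|w\|^5$, so $k\ge5$. ∎

**Lemma C.3.** *For integers $1\le j<m$, let*
$$F(x_0,\dots,x_{m-1})=x_0^3x_j^2-\sum_{i=1}^{m-1}(x_0x_{i+1}-x_1x_i)^2,\qquad x_m:=0 .$$
*Then $F$ has order $5+\frac j{m-j}$, and $-F$ has order $4$.*

*Proof.* We have $|F(x)|=O(\|x\|^4)$ near the origin, and $-F=x_1^4$ on the $x_1$-axis. This proves the claim for $-F$.

For the lower bound on $\mu_F$, take $x_i=\rho\eta^i$ for $i<m$, with $\eta^{2(m-j)}=\rho/2$. Then
$$F=\rho^5\eta^{2j}-\rho^4\eta^{2m}=\tfrac12\rho^5(\rho/2)^{j/(m-j)}.$$

For the upper bound, suppose $\|x\|\le\rho<1/(4m^2)$ and $F(x)>0$. Then $x_0>0$. Put $u_i=x_i/x_0$ and $E=\max_{1\le i<m}|u_{i+1}-u_1u_i|$. Positivity of $F$ gives $E<\sqrt\rho\,|u_j|$.

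If $|u_1|>1$, then $|u_i|\le|u_{i+1}|+E$, and $u_m=0$ gives $|u_j|\le mE$. If $|u_1|\le1$, induction gives $|u_i-u_1^i|\le mE$ for all $i\le m$, and in particular $|u_1|^m\le mE$. In both cases
$$|u_j|\le(mE)^{j/m}+mE .$$
If $mE>1$, this gives $E<2m\sqrt\rho\,E$, which is false. So $|u_j|\le2(mE)^{j/m}\le2(m\sqrt\rho\,|u_j|)^{j/m}$. It follows that $u_j^2=O(\rho^{j/(m-j)})$, and $F\le x_0^5u_j^2=O(\rho^{5+j/(m-j)})$. ∎

### C.3 Proof of Theorem 6

**No other exponents occur.** Only the rows of states reachable before step $H$ affect values at the root. Each such row lies in the relative interior of the simplex on its known support. Let $\theta\in\mathbb R^n$ be affine coordinates for these rows, centered at $\mathcal M$. For large $K$, the set of $\theta$ allowed by $\mathfrak M\cap B_K(\mathcal M)$ lies between two balls of radius $\Theta(K^{-1/2})$.

For $\pi,\pi'\in\Pi$, the difference $f_{\pi,\pi'}=V_0^{\pi'}-V_0^\pi$ is a polynomial in $\theta$. Thus $\omega(K)=\Theta(\min_\pi\max_{\pi'}\mu_{f_{\pi,\pi'}}(K^{-1/2}))$. Since $\omega\to0$, it is either eventually zero or $\Theta(K^{-k/2})$, where $k>0$ is the order of one of these polynomials. Lemmas C.1 and C.2 place the exponent in the stated set.

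**Encoding a polynomial.** Let $F$ be a polynomial in $n$ variables, of degree at most $D\ge1$, with $F(0)=0$. Expand it over multi-indices as
$$F(p_1-\tfrac12,\dots,p_n-\tfrac12)=\sum_{|J|\le D}F_J\,p^J,$$
and rescale $F$ by a positive constant so that all $|F_J|\le1/8$.

Set $\ell_i=(D+1)^{n+1}+(D+1)^i$ and $G=(D+1)^{n+2}$. Then $\ell\cdot J<G$ exactly when $|J|\le D$. These sums are distinct, as their base-$(D+1)$ digits determine $J$. Define $\varphi(G-\ell\cdot J)=F_J$ for $|J|\le D$, and $\varphi=0$ at all other integers.

The MDP has two actions and horizon $H=n+1+G$. Its states are a start state, coin states $c_1,\dots,c_n$ with their return paths, payout states $e_1,\dots,e_H$, and an absorbing sink.

- At the start state both actions pay $1/2$. Action 1 leads to $c_1$ and action 2 to the sink.
- At every other state, action 2 pays $0$ and leads to the sink.
- At $c_i$, with probability $p_i$, action 1 enters a deterministic path that returns to $c_i$ after $\ell_i$ steps in total. Otherwise it moves to $c_{i+1}$, where $c_{n+1}:=e_1$.
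- At $e_t$, action 1 pays $1/2+\varphi(t)-\varphi(t-1)$ and moves to $e_{t+1}$, or to the sink if $t=H$. Everywhere else action 1 pays $1/2$.

This MDP is stationary, and its only unknowns are $p_1,\dots,p_n$. Let $\mathcal M$ have all $p_i=1/2$.

With $\tau$ steps left at any state other than the start, always playing action 1 earns at least $\tau/2-1/4$. Action 2 earns at most $(\tau-1)/2$. So action 1 is optimal at these states for every $p$, and only the first action needs to be learned.

Starting with action 2 gives value $H/2$. Starting with action 1, the loop counts equal $J$, for $|J|\le D$, with probability $p^J\prod_i(1-p_i)$. The payout path is then entered with $G-\ell\cdot J$ steps left, and the return is $H/2+F_J$. In all other cases the return is $H/2$. The two first actions therefore differ in value by
$$\prod_i(1-p_i)\cdot F(p_1-\tfrac12,\dots,p_n-\tfrac12).$$
Consequently $\omega(K)=\Theta(\min\{\mu_F(K^{-1/2}),\,\mu_{-F}(K^{-1/2})\})$.

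**Every listed exponent occurs.** Apply Lemma C.1 to this construction. The choice $F=0$ gives exponent $0$. The choice $F=\theta_1\cdots\theta_k$ gives $2/k$ for $k=1,\dots,5$. Every rational $k>5$ has the form $5+j/(m-j)$, so Lemma C.3 gives every rational exponent in $(0,2/5)$. ∎
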